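# Off-Policy Evaluation at a Cost Polylogarithmic in the Importance Weights: Finite-Rank Environments with Stationary Logging

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) when the observed state need not be Markov. Importance sampling and doubly robust estimators remain valid in this setting, but their variance can be proportional to the bound $M$ on the cumulative importance weight. We show that $M$ can be replaced by a power of $\log M$ under three conditions: the environment is time-homogeneous with at most $K\ge2$ hidden states (more generally, it has rank at most $K$), the logging policy is stationary and memoryless, and the one-step importance ratios are bounded. No mixing or observability condition is used.

Our main result is a change-of-measure inequality whose constant does not depend on the horizon $T$. For a correctly specified $K$-state model with finite alphabets, it shows that the maximum likelihood plug-in estimator based on $n$ trajectories has mean squared error $O\big((\log 2M)^{4K-4}\log(2nT)/n\big)$. This holds simultaneously for all such target policies, including history-dependent ones. The exponent $4K-4$ is minimax optimal for bounded trajectory outcomes. For the average reward and $K\ge3$, the optimal exponent lies between $4K-11$ and $4K-4$. Under the same three conditions, a sample size polynomial in the Kullback–Leibler divergence between the two trajectory laws suffices.

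## 1. Introduction

Off-policy evaluation asks for the value of a target policy, given trajectories logged under another policy. In applications the recorded state is often a coarse summary of the true one, so that distinct situations look alike. The ModelFail benchmark of Thomas and Brunskill (2016) was designed to display this *state aliasing*.

The standard families of estimators react to aliasing differently. The *direct method* fits a Markov model on the recorded states, and aliasing makes it inconsistent. *Importance sampling* and *doubly robust* estimators stay consistent, but they pay for the cumulative importance weight. Bibaut, Malenica, Vlassis and van der Laan (2019) assume that this weight is bounded by a constant $M$, and prove $\sqrt n$-consistency of a targeted substitution estimator. Since the variance can be of order $M$, they also soften the weights, shorten the horizon and penalize the update. Each of these devices trades variance for bias.

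We ask whether the factor $M$ is necessary for a $\sqrt n$-consistent estimator that tolerates aliasing. It is necessary for unrestricted environments. We show that it is not when there are finitely many hidden states, the dynamics do not change with time, the logging policy is stationary and memoryless, and the one-step ratios are bounded.

Our contribution has three parts. First, we prove a change-of-measure inequality under these conditions (Theorem 1). If two environments of rank at most $K$ are close under the logging policy, then they are close under the target policy, up to a factor of order $(\log M)^{2K-2}$. The general-purpose factor is $\sqrt M$. The constant depends neither on the horizon nor on the sizes of the alphabets. In particular, $T$ may be arbitrarily large compared with $\log M$.

Second, we deduce that a single maximum likelihood fit, in a correctly specified class, evaluates all these target policies at once (Theorem 2). When the two trajectory laws have Kullback–Leibler divergence $D$, the sample size needed is polynomial in $D$ (Corollary 1). Importance sampling typically needs about $e^D$ trajectories.

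Finally, we determine the minimax risk for bounded trajectory outcomes in the $K$-state model with fixed finite alphabets, up to a factor $\log(2nT)$ (Theorem 3).

## 2. Statistical Formulation of the Problem

### 2.1 Environments of finite rank

Let $\mathcal S,\mathcal A,\mathcal R$ be countable sets of observed states, actions and rewards. A *step* is a triple $(s,a,r)$, and a *word* is a finite sequence of steps.

After every word $u$, an *environment* specifies the law of the next state $s$, and the law of the next reward given $(u,s,a)$. We write $P(u)$ for the product of these conditional probabilities along $u$, with $P(\varnothing)=1$. A *policy* specifies laws $\pi(a\mid u,s)$, and $\pi(u)$ is their product along $u$. The trajectory $H=(S_1,A_1,R_1,\dots,S_T,A_T,R_T)$ then has law $P^\pi(u)=\pi(u)P(u)$.

When $P(u)>0$, the *residual environment* after $u$ is $P_u(w)=P(uw)/P(u)$.

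**Definition 1 (Rank).** The rank of $P$ is the dimension of the linear span of the functions $P_u$, over words $u$ of all lengths.

This is the dimension used for observable operator models and predictive state representations (Jaeger, 2000; Littman et al., 2001). Our main example is the *$K$-state model*. It has a hidden state $Z_t\in\{1,\dots,K\}$ and evolves by
$$Z_1\sim\mu,\qquad S_t\sim O(\cdot\mid Z_t),\qquad (R_t,Z_{t+1})\sim \Gamma(\cdot\mid Z_t,S_t,A_t),$$
with kernels that do not depend on $t$. Each $P_u$ is a mixture of the $K$ environments started from a fixed hidden state, so the rank is at most $K$. The kernel $O$ is arbitrary, and all hidden states may look identical.

### 2.2 Estimation target

We observe $n$ independent trajectories $H_1,\dots,H_n$ with law $P^{\pi_b}$. For a target policy $\pi_e$ and a known outcome function $G$ with values in $[0,1]$, the estimand is
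$$V(P)=\mathbb E_{P,\pi_e}[G(H)].$$
Examples are the average reward $T^{-1}\sum_tR_t$ when $\mathcal R\subset[0,1]$, a normalized discounted return, and the indicator of an event.

**Assumption 1 (Finite rank).** $P$ belongs to a known class $\mathcal M$ of environments of rank at most $K$, where $K\ge2$.

**Assumption 2 (Stationary logging).** $\pi_b(a\mid u,s)=\pi_b(a\mid s)$ for all $u,s,a$.

**Assumption 3 (One-step overlap).** $\pi_e(a\mid u,s)\le C\,\pi_b(a\mid s)$ for all $u,s,a$.

The target policy may depend on time and on the whole history. The cumulative importance weight is $\rho=\pi_e(H)/\pi_b(H)$, with $0/0=0$. For $M\ge1$ put
$$\Lambda=\min\{T,\ \lceil\log_2(2M)\rceil\}.$$
We write $\mathrm{TV}$ for total variation distance and $h^2(Q,Q')=1-\sum\sqrt{QQ'}$ for squared Hellinger distance. The symbol $c_K$ denotes a positive constant that depends only on $K$ and may change from line to line.

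## 3. Existing State-of-the-Art Approaches

### 3.1 Weighted estimators

The estimators of Jiang and Li (2016), Thomas and Brunskill (2016) and Bibaut et al. (2019) correct a model-based estimate using cumulative weights. With a consistent model, they attain the efficiency bound for processes with no Markov structure. That bound is generally exponential in $T$ (Kallus and Uehara, 2020). Chatterjee and Diaconis (2018) show that importance sampling needs about $e^D$ samples when the log-weights concentrate. Marginalized weights avoid this cost (Xie et al., 2019; Kallus and Uehara, 2020), but they require the observed state to be Markov.

### 3.2 Estimators for partially observed environments

Uehara et al. (2023) and Zhang and Jiang (2024, 2025) obtain polynomial bounds when histories cover the hidden state and future observations reveal it. Their bounds depend on the condition numbers that express these requirements. Zhang and Jiang (2025) analyze a likelihood-based plug-in estimator, and theirs is the work closest to ours.

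Kwon et al. (2024) dispense with revealing conditions when the hidden variable is constant within an episode. Hu and Wager (2023) assume mixing instead and obtain rates slower than $n^{-1/2}$. They ask what a bounded number of hidden values would change. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds with few hidden states per stage, using kernels that depend on the stage.

Theorem 1 below involves no condition number and no mixing time. In spirit it resembles the transfer inequalities of Kalavasis et al. (2024) for low-degree polynomials, with rank in the role of degree.

## 4. A Substitution Estimator for Finite-Rank Environments

### 4.1 High level description

Cut a trajectory each time the importance weight accumulated since the last cut exceeds $4$. On each piece, the target policy is within a constant factor of the logging policy, so the logs are informative about that piece. A trajectory of weight at most $M$ typically has $O(\log M)$ pieces, however long it is. Importance sampling multiplies the costs of the pieces, which gives back a power of $M$.

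Finite rank allows something better. Two $K$-state automata that agree on words of length $2K-1$ agree on all words (Paz, 1971). We prove a stable version of this fact in which each *piece* counts as a single letter. Approximate agreement on $2K-1$ consecutive pieces then implies approximate agreement on $m$ pieces, with a loss polynomial in $m$.

### 4.2 Formal presentation of the estimator

Let
$$\hat P\in\arg\max_{Q\in\mathcal M}\ \sum_{i=1}^n\log Q(H_i),\qquad \hat V=V(\hat P).$$
The fit uses neither $\pi_b$ nor $\pi_e$. The value $V(\hat P)$ can be approximated by simulating $\pi_e$ in $\hat P$.

### 4.3 Guarantees and benefits

**Theorem 1 (Polylogarithmic change of measure).** *Let $P,P'$ have rank at most $K$, where $K\ge2$, and let Assumptions 2 and 3 hold. For every $T\ge1$ and $M\ge1$,*
$$\mathrm{TV}(P^{\pi_e},P'^{\pi_e})\ \le\ P^{\pi_e}(\rho>M)+c_K\,C^{K-1/2}\,\Lambda^{2K-2}\ h(P^{\pi_b},P'^{\pi_b}).$$

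The first term vanishes when the weights are bounded by $M$. In general it involves only one of the two environments.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. Consider either of the following cases.*

1. *$\mathcal M$ is finite. Put $\xi=\log(|\mathcal M|/\delta)$.*
2. *The alphabets are finite and $\mathcal M$ consists of all $K$-state models. Put $p=K^2|\mathcal S||\mathcal A||\mathcal R|$ and $\xi=3p\log(3nTp+1)+\log(1/\delta)$.*

*With probability at least $1-\delta$, simultaneously for all $G$, all $M\ge1$ and all $(\pi_e,C)$ satisfying Assumption 3,*
$$|\hat V-V(P)|\le P^{\pi_e}(\rho>M)+c_K\,C^{K-1/2}\Lambda^{2K-2}\sqrt{\xi/n}.$$

**Corollary 1.** *On the event of Theorem 2, suppose $\pi_e$ satisfies Assumption 3 and $\mathrm{KL}(P^{\pi_e}\|P^{\pi_b})\le D$. For $\varepsilon\in(0,1]$, we have $|\hat V-V(P)|\le\varepsilon$ whenever*
$$n\ \ge\ c_K\,C^{2K-1}\Big(\frac{1+D}{\varepsilon}\Big)^{4K-4}\frac{\xi}{\varepsilon^2}.$$

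The estimate always lies in the range of $G$, and it needs no refitting when the target policy changes. Because the guarantee is simultaneous, the target policy may be chosen by optimizing in $\hat P$.

Corollary 1 also applies to softened policies. The mixture $(1-\alpha)\pi_b+\alpha\pi_e$ has divergence at most $\alpha^2(C-1)T$, so the cost of evaluating it is polynomial in $\alpha^2T$.

## 5. Optimality

### 5.1 Minimax risk

Fix $K\ge2$, $C\ge2$ and finite alphabets with $|\mathcal S|,|\mathcal A|\ge2$ and $\{0,1\}\subset\mathcal R\subset[0,1]$. Define
$$\mathfrak R(n,T,M)=\sup_{\pi_b,\pi_e,G}\ \inf_{\tilde V}\ \sup_P\ \mathbb E\big(\tilde V-V(P)\big)^2 .$$
The outer supremum is over outcomes $G$ and policies that satisfy Assumptions 2 and 3 and have $\rho\le M$ on every trajectory. The estimator knows both policies. The inner supremum is over $K$-state models.

**Theorem 3.** *There are constants $c,c'>0$, depending only on $K$, $C$ and the alphabet sizes, such that for all $n,T,M\ge1$,*
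$$c\min\Big\{1,\frac{\Lambda^{4K-4}}{n}\Big\}\ \le\ \mathfrak R(n,T,M)\ \le\ c'\min\Big\{1,\frac{\Lambda^{4K-4}\log(2nT)}{n}\Big\}.$$
*If $G$ is required to be the average reward and $K\ge3$, the lower bound holds with exponent $4K-11$ in place of $4K-4$.*

The proof also shows that the exponent $2K-2$ in Theorem 1 cannot be lowered. Since $\mathrm{KL}\le\log M$, the power of $D$ in Corollary 1 is likewise optimal at a fixed small accuracy.

### 5.2 Role of the assumptions

Assumption 2 cannot be dropped. Take two hidden states, *alive* (the initial one) and *dead*. Action 1 preserves the state and action 0 makes it dead. Action 2 pays a Bernoulli$(\theta)$ reward if the state is alive, and all other rewards are zero.

Let the logger be uniform on $\{0,1\}$ before time $T$, and let the target take action 1 before time $T$. Both take action 2 at time $T$. Then $C=2$ and $M=2^{T-1}$. Only a fraction $1/M$ of the logs carries information on $\theta$, so the risk for $G=R_T$ is of order $\min\{1,M/n\}$.

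The same happens with a stationary logger if the environment pays the reward only at time $T$, so time-homogeneity is needed too. These are variants of the reset example in Jajoo (2026). Finally, without Assumption 3, a single step with ratio $M$ already costs $M/n$.

## 6. Conclusion

For finite-rank environments with stationary logging and bounded one-step ratios, the statistical cost of a policy shift is a power of the logarithm of the importance weight. For bounded outcomes we identified this power exactly.

The results are statistical. They require a correctly specified class, their constants grow rapidly with $K$, and we give no efficient algorithm for the likelihood maximization. The exact exponent for the average reward remains open.

## References

- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*
- Bibaut, A., Malenica, I., Vlassis, N. and van der Laan, M. (2019). More efficient off-policy evaluation through regularized targeted learning. *ICML*.
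- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*
- Colbrook, M. and Stepaniants, G. (2026). Numerical linear algebra, explained: twenty problem resolutions. arXiv:2611.40370.
- Epperlein, J. and Wirth, F. (2025). The joint spectral radius is pointwise Hölder continuous. arXiv:2311.18633.
- Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.*
- Jaeger, H. (2000). Observable operator models for discrete stochastic time series. *Neural Comput.*
- Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.
- Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.
- Kalavasis, A., Zadik, I. and Zampetakis, M. (2024). Transfer learning beyond bounded density ratios. arXiv preprint.
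- Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*.
- Kwon, J., Mannor, S., Caramanis, C. and Efroni, Y. (2024). RL in latent MDPs is tractable. arXiv:2406.01389.
- Littman, M., Sutton, R. and Singh, S. (2001). Predictive representations of state. *NeurIPS*.
- Luo, Y. et al. (2026). Revealing after overwriting. arXiv:2610.05063.
- Paz, A. (1971). *Introduction to Probabilistic Automata*. Academic Press.
- Thomas, P. and Brunskill, E. (2016). Data-efficient off-policy policy evaluation for reinforcement learning. *ICML*.
- Uehara, M. et al. (2023). Future-dependent value-based off-policy evaluation in POMDPs. *NeurIPS*.
- Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*
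- Xie, T., Ma, Y. and Wang, Y.-X. (2019). Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS*.
- Zhang, Y. and Jiang, N. (2024). On the curses of future and history in future-dependent value functions for off-policy evaluation. arXiv:2402.14703.
- Zhang, Y. and Jiang, N. (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. arXiv:2503.01134.

## A. Appendix Organization

Section B proves Theorem 1, using a result on seminorms that is proved in Section C. Section D proves Theorem 2, Corollary 1 and the upper bound of Theorem 3. Section E proves the lower bounds.

## B. Theoretical Analysis of the Change of Measure

*Proof sketch.* We regard each piece of a trajectory as one decision. Lemma 1 bounds the discrepancy between $P$ and $P'$ over $m$ pieces by discrepancies over $2K-1$ pieces. Lemma 2 bounds the latter by Hellinger distances under $\pi_b$. Lemma 3 shows that $O(\Lambda)$ pieces suffice. We also cut at regularly spaced times. This lets us use the fact that a logged trajectory contains many disjoint windows, which is needed for the sharp exponent.

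### B.1 Additional notation

Put $d=2K$ and $L=d-1$, and fix an integer $b\ge1$. Let $h_t(Q,Q')$ be the Hellinger distance between the laws of the first $t$ steps of $Q$ and $Q'$ under $\pi_b$.

**The space.** Let $X$ be the direct sum of the span of the $P_u$ and the span of the $P'_u$, so that $\dim X\le d$. For $f=(f_1,f_2)\in X$, write $f(u)=f_1(u)+f_2(u)$. Let $f\cdot u$ be the pair of functions $w\mapsto f_i(uw)$.

Call the elements $(P_u,0)$ and $(0,P'_u)$ *atoms*. If $g$ is an atom, then $g\cdot u$ is $g(u)$ times an atom. Hence $f\cdot u\in X$ for all $f\in X$. Define
$$E(f)=\inf\Big\{\sum_j|c_j|:\ f=\sum_jc_jg_j,\ g_j\text{ atoms}\Big\}.$$
Since $E(f)\ge|f_1(u)|+|f_2(u)|$ for every $u$, this is a norm. It equals $1$ on atoms and $2$ on every element $(P_u,-P'_w)$. A seminorm that is at most $c$ on atoms is at most $cE$ everywhere.

**A reference element.** Choose a basis of atoms whose absolute determinant is at least half the supremum over all such bases. By Cramer's rule, every atom has coordinates in $[-2,2]$ in this basis. This is the barycentric spanner of Awerbuch and Kleinberg (2008). Let $q$ be the average of the basis. Then $E(q)\le1$, $q(\varnothing)=1$, and
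$$g(u)\le 2d\,q(u)\qquad\text{for all atoms }g\text{ and words }u.\tag{1}$$
If $q(u)=0$, then $f\cdot u=0$ for all $f$. We omit such words from sums that have $q(u)$ in a denominator.

**Segments.** A *segment* $\omega$ consists of a policy $\pi_\omega$ and a set $\mathcal U_\omega$ of words of length at most $b$, subject to two conditions:

- every word of length $b$ has exactly one prefix in $\mathcal U_\omega$;
- $\pi_\omega(u)\le4C\pi_b(u)$ for all $u\in\mathcal U_\omega$.

The empty segment, with $\mathcal U_\omega=\{\varnothing\}$, is allowed. For every environment $Q$, the weights $\pi_\omega(u)Q(u)$ sum to one over $\mathcal U_\omega$. By linearity,
$$\sum_{u\in\mathcal U_\omega}\pi_\omega(u)f(u)=f(\varnothing)\qquad(f\in X).\tag{2}$$

**Operators.** For a seminorm $N$ on $X$, define the seminorms
$$\mathcal B_1N(f)=\sup_\omega\sum_{u\in\mathcal U_\omega}\pi_\omega(u)N(f\cdot u),\qquad 
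\mathcal B_2N(f)=\sup_\omega\Big(\sum_{u\in\mathcal U_\omega}\pi_\omega(u)\frac{N(f\cdot u)^2}{q(u)}\Big)^{1/2}.$$
They are finite by (1) and (2). The Cauchy–Schwarz inequality and (2) give $\mathcal B_1N\le\mathcal B_2N$. Finally, put
$$\mathsf a(f)=|f(\varnothing)|,\qquad \Delta=\mathcal B_2^L\mathsf a,\qquad x=(P,-P').$$

### B.2 The three lemmas and the proof of Theorem 1

**Lemma 1 (Extrapolation).** *For every $m\ge1$ and every $y=(P_u,-P'_w)$,*
$$\mathcal B_1^m\mathsf a(x)\le c_K\big(m^{d-5/2}\Delta(x)+m^{d-3/2}\Delta(y)\big).$$

**Lemma 2 (Short windows).** *For every $y=(P_u,-P'_w)$, we have $\Delta(y)^2\le8(8dC)^L\,h_{Lb}^2(P_u,P'_w)$.*

For the third lemma, cut a trajectory as soon as one of three things happens: the product of the one-step ratios since the last cut exceeds $4$, the time is a multiple of $b$, or the time is $T$. Let $J\le T$ be the number of pieces.

**Lemma 3 (Few pieces).** *For every $m\ge1$ and every environment $Q$,*
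$$\sum_{\tau:\,J(\tau)\le m}\pi_e(\tau)|P(\tau)-P'(\tau)|\le\mathcal B_1^m\mathsf a(x),\qquad Q^{\pi_b}(J>m)\le2^{2\lceil T/b\rceil-m},$$
*where $\tau$ ranges over words of length $T$.*

*Proof of Theorem 1.* Write $h=h_T(P,P')$. We may assume $h^2\le1/2$, since otherwise the claim is trivial. If $T<L$, then $\pi_e(\tau)\le C^L\pi_b(\tau)$, so
$$\mathrm{TV}(P^{\pi_e},P'^{\pi_e})\le\sqrt2\,h(P^{\pi_e},P'^{\pi_e})\le\sqrt2\,C^{L/2}h,$$
which suffices. So assume $T\ge L$, and set
$$b=\max\{1,\lfloor T/(L\Lambda)\rfloor\},\qquad k=\lfloor T/(Lb)\rfloor,\qquad m=(4L+2)\Lambda .$$
Checking the cases $T\ge L\Lambda$ and $T<L\Lambda$ separately gives
$$Lb\le T,\qquad\lceil T/b\rceil\le2L\Lambda,\qquad k\ge\Lambda/(2L).$$

The total variation distance equals $\sum_\tau\pi_e(\tau)(P(\tau)-P'(\tau))_+$. We split this sum into three parts.

**Step 1: $\rho>M$.** These trajectories contribute at most $P^{\pi_e}(\rho>M)$.

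**Step 2: $\rho\le M$ and $J>m$.** This set is empty if $\Lambda=T$. Otherwise $M\le2^\Lambda$. By Lemma 3, the event $J>m$ has probability at most $2^{-2\Lambda}$ under both $P^{\pi_b}$ and $P'^{\pi_b}$. By Cauchy–Schwarz, the contribution is at most
$$M\sum_{J>m}\pi_b|P-P'|\le M\sqrt2\,h\Big(\sum_{J>m}\pi_b(\sqrt P+\sqrt{P'})^2\Big)^{1/2}\le3h .$$

**Step 3: $\rho\le M$ and $J\le m$.** By Lemma 3, the contribution is at most $\mathcal B_1^m\mathsf a(x)$.

Let $\zeta=\inf_{u,w}h_{Lb}(P_u,P'_w)$. By Assumption 2, given a past $u$, the next $Lb$ logged steps have the laws generated by $\pi_b$ in $P_u$ and in $P'_u$. The affinity of these two laws is at most $1-\zeta^2$. Applying this to $k$ consecutive windows gives $1-h^2\le(1-\zeta^2)^k$. Hence
$$k\zeta^2\le-\log(1-h^2)\le2h^2.$$
Also $h_{Lb}(P,P')\le h$. Lemma 2 now gives
$$\Delta(x)\le c_KC^{L/2}h,\qquad \inf_y\Delta(y)\le c_KC^{L/2}h/\sqrt\Lambda .$$
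By Lemma 1, $\mathcal B_1^m\mathsf a(x)\le c_KC^{L/2}\Lambda^{d-2}h$. Adding the three parts proves the theorem. ∎

### B.3 Proof of Lemma 1

Define a seminorm $\mathsf v$ by
$$\mathsf v(f)^2=\sup_\omega\sum_{u\in\mathcal U_\omega}\pi_\omega(u)\frac{(f(u)-f(\varnothing)q(u))^2}{q(u)} .$$
Expanding the square and using (2) gives
$$(\mathcal B_2\mathsf a)^2=\mathsf a^2+\mathsf v^2.\tag{3}$$
In particular, $\mathcal B_2^t\mathsf a$ is nondecreasing in $t$.

Let $\eta$ be the supremum of $\mathsf v$ over atoms. Then $\mathsf v\le\eta E$, and (1)–(3) give $1+\eta^2\le2d$. If $\eta=0$, then $\mathcal B_2\mathsf a=\mathsf a$, so $\mathcal B_1^m\mathsf a(x)\le\mathsf a(x)=0$. Assume from now on that $\eta>0$.

An atom $g$ satisfies $E(g\cdot u)=g(u)$. Therefore $\mathcal B_1E(g)=1$ and $\mathcal B_2E(g)^2=1+\mathsf v(g)^2$. It follows that both
$$\mathcal B=\mathcal B_1\qquad\text{and}\qquad\mathcal B=\tilde{\mathcal B}:=(1+\eta^2)^{-1/2}\mathcal B_2$$
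satisfy $\mathcal BE\le E$. Both operators are monotone, positively homogeneous and subadditive.

Put $N_0=(\mathsf a+\mathsf v/\eta)/2$, so that $N_0\le E$. Choose an atom $g$ with $\mathsf v(g)\ge\eta/2$. For $f=\alpha q+\alpha'(g-q)$ we have
$$\mathsf a(f)=|\alpha|,\qquad\mathsf v(f)=|\alpha'|\mathsf v(g),\qquad E(f)\le|\alpha|+2|\alpha'|.$$
So $N_0\ge E/8$ on a two-dimensional subspace.

By (3), $N_0\le(\sqrt d/\eta)\,\mathcal B_2\mathsf a$. Hence $\mathcal B^sN_0\le(\sqrt d/\eta)\Delta$ for $s\le d-2$ and for either operator. Lemma 5 of Section C now gives, for either operator and all $0\le t\le m$,
$$\mathcal B^tN_0(x)\le c_K\,\frac{\Psi}{\eta},\qquad\text{where }\Psi=m^{d-3}\Delta(x)+m^{d-2}\Delta(y).\tag{4}$$
It remains to show that $\mathcal B_1^m\mathsf a(x)\le c_K\sqrt m\,\Psi$.

If $\eta^2m\ge1$, this follows from (4) with $\mathcal B=\mathcal B_1$, because $\mathsf a\le2N_0$.

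If $\eta^2m<1$, then $(1+\eta^2)^{t/2}\le\sqrt e$ for $t\le m$. Since $\mathsf v\le2\eta N_0$, inequality (4) with $\mathcal B=\tilde{\mathcal B}$ gives
$$\mathcal B_2^t\mathsf v(x)\le2\sqrt e\,\eta\,\tilde{\mathcal B}^tN_0(x)\le c_K\Psi .$$
By the definition of $\mathcal B_2$, an inequality $N^2\le N'^2+N''^2$ is preserved when $\mathcal B_2$ is applied to all three seminorms. Thus (3) gives
$$(\mathcal B_2^{t+1}\mathsf a)^2\le(\mathcal B_2^t\mathsf a)^2+(\mathcal B_2^t\mathsf v)^2.$$
Summing over $t<m$ and using $\mathsf a(x)=0$ yields $\mathcal B_1^m\mathsf a(x)\le\mathcal B_2^m\mathsf a(x)\le c_K\sqrt m\,\Psi$. ∎

### B.4 Proof of Lemma 2

Write $Q,Q'$ for the two residual environments that define $y$. Unrolling the definition, $\Delta(y)^2$ is the supremum of
$$\sum_{u=u_1\cdots u_L}\ \prod_{i=1}^L\frac{\pi_{\omega_i}(u_i)}{q(u_i)}\ \big(Q(u)-Q'(u)\big)^2,$$
where $u_i\in\mathcal U_{\omega_i}$ and each $\omega_i$ may depend on $u_1,\dots,u_{i-1}$.

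By Assumption 2, $\prod_i\pi_{\omega_i}(u_i)\le(4C)^L\pi_b(u)$. Applying (1) to successive residual environments shows that $Q(u)$ and $Q'(u)$ are at most $(2d)^L\prod_iq(u_i)$. The sum is therefore at most
$$4(8dC)^L\sum_u\pi_b(u)\big(\sqrt{Q(u)}-\sqrt{Q'(u)}\big)^2.$$
Every word of length $Lb$ has exactly one prefix among the concatenations $u$. By data processing, the last sum is at most $2h_{Lb}^2(Q,Q')$. ∎

### B.5 Proof of Lemma 3

After a cut, run $\pi_e$, with the past held fixed, until the next cut. This takes at most $b$ steps. The ratio accumulated before the last of these steps is at most $4$, so the ratio at the cut is at most $4C$ by Assumption 3. We have thus described a segment. After time $T$, use empty segments.

Making these choices in the suprema that define $\mathcal B_1^m\mathsf a(x)$ produces a sum of terms $\pi_e(u)|P(u)-P'(u)|$. This sum includes every trajectory with $J\le m$, which proves the first claim.

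Call a piece *heavy* if its ratio exceeds $4$. Under $Q^{\pi_b}$, the ratio of a piece has conditional mean at most one given the earlier pieces. So a piece is heavy with conditional probability at most $1/4$. Let $J_0$ be the number of pieces that are not heavy. Since $\frac14\cdot2+\frac34\cdot\frac12\le1$, we get
$$\mathbb E\,2^{(J-J_0)-J_0}\le1.$$
A piece that is not heavy ends at a multiple of $b$ or at $T$, so $J_0\le\lceil T/b\rceil$. Markov's inequality gives the second claim. ∎

## C. Growth of Seminorms

Let $X$ be a real vector space of dimension $d'\le d$, where $d\ge3$, and let $E$ be a norm on $X$. Let $\mathcal B$ be a monotone map from seminorms on $X$ to seminorms on $X$ such that, for $c\ge0$,
$$\mathcal B(cN)=c\,\mathcal BN,\qquad\mathcal B(N+N')\le\mathcal BN+\mathcal BN',\qquad\mathcal BE\le E.$$

For products of matrices, polynomial growth with a uniform constant was conjectured by Epperlein and Wirth (2025, Conjecture L3). A proof is given by Colbrook and Stepaniants (2026, Theorem 2.1). Lemma 4 is a version of that bound for operators that mix suprema and sums, and we prove it in full. Lemma 5 is an analogue of Turán's inequality for power sums.

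**Lemma 4.** *Let $N$ be a seminorm with $\mathcal BN\le rN$. Suppose that $N\le2E$, and that $N\ge E/8$ on a two-dimensional subspace. Then there are seminorms $F_2,\dots,F_d\le\sqrt d\,N$, with $F_d$ a multiple of $E$, such that for all $t\ge0$,*
$$\mathcal B^tN\le17d^{3/2}\sum_{i=2}^d(1+2drt)^{i-2}F_i .$$

*Proof.* By John's theorem, every norm on a space of dimension at most $d$ is within a factor $\sqrt d$ of a Euclidean norm. Apply this to $E$, and to $N$ on $X/\ker N$. Then diagonalize the two quadratic forms simultaneously. We obtain coordinates, and numbers $\sigma_1\ge\dots\ge\sigma_{d'}\ge0$, such that
$$|f|\le E(f)\le\sqrt d\,|f|,\qquad \|f\|\le N(f)\le\sqrt d\,\|f\|,$$
where $|f|^2=\sum_j f_j^2$ and $\|f\|^2=\sum_j\sigma_j^2f_j^2$.

Let $W_j=\{f:f_1=\dots=f_j=0\}$, and let $E_j(f)$ be the $E$-distance from $f$ to $W_j$. The $E_j$ increase with $j$, and $E_{d'}=E$. Put $F_j=\sigma_jE_j$ for $j\le d'$, and $F_j=0$ for $j>d'$. Then $F_d$ is a multiple of $E$. From $|f_j|\le E_j(f)\le\sqrt d\,(f_1^2+\dots+f_j^2)^{1/2}$ we get
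$$F_j\le\sqrt d\,N,\qquad N\le\sqrt d\sum_jF_j.\tag{5}$$

We claim that
$$\mathcal BF_j\le F_j+2dr\sum_{i>j}F_i.\tag{6}$$
This is trivial for $j>d'$. For $j\le d'$, monotonicity gives both $\mathcal BF_j\le\sigma_jE$ and $\mathcal BF_j\le\sqrt d\,rN$. Given $f$, choose $z\in W_j$ with $E(f-z)=E_j(f)$. Then $F_i(z)=0$ for $i\le j$. Since $\mathcal BF_j$ is a seminorm, (5) gives
$$\mathcal BF_j(f)\le\sigma_jE(f-z)+\sqrt d\,rN(z)\le F_j(f)+dr\sum_{i>j}F_i(z).$$
For $j<i\le d'$ we have $E_i(z)\le E_i(f)+E_j(f)\le2E_i(f)$. This proves (6).

The hypothesis $N\le2E$ gives $\sigma_1\le2\sqrt d$. The hypothesis on the subspace and the Courant–Fischer theorem give $\sigma_2\ge1/(8\sqrt d)$. Hence $F_1\le16dF_2$, and (5) gives $N\le17d^{3/2}\sum_{i\ge2}F_i$.

Let $\Phi_\lambda=\sum_{i\ge2}\lambda^{i-2}F_i$. For $\lambda\ge1$ and integers $\ell\ge0$,
$$\lambda^\ell+2dr\sum_{0\le j<\ell}\lambda^j\le(\lambda+2dr)^\ell .$$
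So (6) implies $\mathcal B\Phi_\lambda\le\Phi_{\lambda+2dr}$. Iterating from $\lambda=1$ completes the proof. ∎

**Lemma 5.** *Let $N_0\le E$ be a seminorm with $N_0\ge E/8$ on a two-dimensional subspace, and put $W=\max_{0\le s\le d-2}\mathcal B^sN_0$. If $E(x)=E(y)$, $m\ge1$ and $0\le t\le m$, then*
$$\mathcal B^tN_0(x)\le c_d\big(m^{d-3}W(x)+m^{d-2}W(y)\big),$$
*where $c_d$ depends only on $d$.*

*Proof.* For $r\ge2$, let $N=\sum_{t\ge0}r^{-t}\mathcal B^tN_0$. Each $\mathcal B^tN_0$ is at most $E$, so $N_0\le N\le2E$. The terms with $t>k$ sum to at most $2^{-k}E$. Subadditivity then gives $\mathcal BN\le rN+2^{-k}E$ for every $k$, and so $\mathcal BN\le rN$.

By Lemma 4, $\mathcal B^tN_0\le17d^3(3drt)^{d-2}N$ for $t\ge1$. Therefore
$$\sum_{t\ge d-1}r^{-t}\mathcal B^tN_0\le17d^3(3d)^{d-2}\Big(\sum_{t\ge d-1}r^{d-2-t}\,t^{d-2}\Big)N .$$
Fix $r$, depending only on $d$, so large that the right side is at most $N/2$. Then
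$$N\le2\sum_{t\le d-2}r^{-t}\mathcal B^tN_0\le4W.$$
In Lemma 4 we now have $F_i(x)\le4\sqrt d\,W(x)$ for $i<d$. Since $F_d$ is a multiple of $E$, we also have $F_d(x)=F_d(y)\le4\sqrt d\,W(y)$. Substituting these bounds proves the lemma. ∎

## D. Analysis of the Likelihood Estimator

*Proof of Theorem 2.* We have $|\hat V-V(P)|\le\mathrm{TV}(P^{\pi_e},\hat P^{\pi_e})$. By Theorem 1, it suffices to show that $h_T^2(P,\hat P)\le6\xi/n$ with probability at least $1-\delta$. We use the standard likelihood-ratio argument (see Wong and Shen, 1995).

For a nonnegative function $Q$ on trajectories, let $\operatorname{aff}(Q)=\sum_\tau\pi_b(\tau)\sqrt{Q(\tau)P(\tau)}$. Then
$$\mathbb E\prod_i\sqrt{Q(H_i)/P(H_i)}=\operatorname{aff}(Q)^n.$$
Let $\mathcal Q$ be a finite family of such functions. By Markov's inequality and a union bound, the following holds with probability at least $1-\delta$: every $Q\in\mathcal Q$ with $\prod_iQ(H_i)\ge\prod_iP(H_i)$ satisfies
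$$1-\operatorname{aff}(Q)\le-\log\operatorname{aff}(Q)\le\log(|\mathcal Q|/\delta)/n.\tag{7}$$
In case 1, take $\mathcal Q=\mathcal M$.

In case 2, the maximizer exists by compactness. Round every entry of $(\mu,O,\Gamma)$ up to a multiple of $1/(3nTp)$, and let $\mathcal Q$ consist of the resulting functions on trajectories. There are at most $3p$ entries, so $\log(|\mathcal Q|/\delta)\le\xi$. Each row has at most $p$ entries, so every $Q\in\mathcal Q$ satisfies
$$\sum_\tau\pi_b(\tau)Q(\tau)\le\big(1+\tfrac1{3nT}\big)^{2T+1}\le1+\tfrac2n .$$
The rounding $Q$ of $\hat P$ satisfies $Q\ge\hat P$, so (7) applies to it. Hence
$$\sum\pi_b(\sqrt Q-\sqrt P)^2\le\frac{2+2\xi}n,\qquad \sum\pi_b(\sqrt Q-\sqrt{\hat P})^2\le\sum\pi_b(Q-\hat P)\le\frac2n .$$
The triangle inequality gives $h_T^2(P,\hat P)\le(4+2\xi)/n\le6\xi/n$. ∎

Integrating this tail bound over $\delta$ proves the upper bound of Theorem 3.

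*Proof of Corollary 1.* We have $\mathbb E_{P,\pi_e}(\log\rho)_-=\mathbb E_{P,\pi_b}[\rho(\log\rho)_-]\le1/e$. Thus $\mathbb E_{P,\pi_e}(\log\rho)_+\le D+1$, and $P^{\pi_e}(\rho>M)\le(D+1)/\log M$. Apply Theorem 2 with $\log M=2(D+1)/\varepsilon$, for which $\Lambda\le5(D+1)/\varepsilon$. ∎

## E. Proof of the Lower Bounds

When $\Lambda$ is bounded by a constant depending on $K$, both claims reduce to a bound of order $1/n$. For this, take $\pi_e=\pi_b$ and two absorbing hidden states that pay $0$ and $1$, with unknown initial law. The average reward is then a Bernoulli mean. So we may assume that $\Lambda$ is large.

The constructions use mixing distributions with matched moments, a familiar device for finite mixtures (see Wu and Yang, 2020).

### E.1 Two mixtures

Let $\ell$ be odd, let $m\ge\max\{\ell,3\}$, and let $0<\theta\le1/(4\ell)$. For $i=0,\dots,\ell$, put
$$\lambda_i=\tfrac14+i\theta\in[\tfrac14,\tfrac12],\qquad\mu_i=2^{1-\ell}\binom\ell i .$$
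The even indices carry one probability distribution and the odd indices carry another. Each has $(\ell+1)/2$ atoms. Define
$$\phi_k=\sum_{i\text{ even}}\mu_i(1-\lambda_i/m)^k,\qquad \phi'_k=\sum_{i\text{ odd}}\mu_i(1-\lambda_i/m)^k,\qquad\epsilon=2^{1-\ell}\theta^\ell .$$

The difference $\phi_k-\phi'_k$ is an $\ell$-th finite difference in $\lambda$. It vanishes for $k<\ell$. For $k\ge\ell$, the mean value theorem for finite differences gives some $\bar\lambda\in[\frac14,\frac12]$ with
$$\phi_k-\phi'_k=\epsilon\,\frac{k(k-1)\cdots(k-\ell+1)}{m^\ell}\,(1-\bar\lambda/m)^{k-\ell}.$$
Consequently,
$$0\le\phi_k-\phi'_k\le\epsilon(k/m)^\ell,\qquad \phi_m-\phi'_m\ge\frac{\ell!}{2\ell^\ell}\,\epsilon.\tag{8}$$

The hazards $\nu_k=1-\phi_k/\phi_{k-1}$ and $\nu'_k=1-\phi'_k/\phi'_{k-1}$ lie in $[\frac1{4m},\frac1{2m}]$. Since $\phi_{k-1}\ge(5/6)^k$, (8) gives
$$|\nu_k-\nu'_k|\le2\epsilon(k/m)^\ell(6/5)^k.$$
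The Kullback–Leibler divergence $\mathrm{kl}(\nu_k,\nu'_k)$ between the two Bernoulli laws is at most $8m(\nu_k-\nu'_k)^2$. As $(6/5)^2<2$,
$$\sum_{k\ge1}2^{-k}\,\mathrm{kl}(\nu_k,\nu'_k)\le c_\ell\,\epsilon^2m^{1-2\ell}.\tag{9}$$

### E.2 Bounded outcomes

Take $\ell=2K-1$ and $m=\Lambda-2$, so that $m\le T$ and $2^m\le M$. The hidden states of $P$ are the even indices and those of $P'$ are the odd indices. In both models the initial law is given by the weights $\mu_i$.

The observed states are i.i.d. and independent of the hidden state. A step is *active* with probability $\min\{1,2m/T\}$ and *idle* otherwise. The dynamics are as follows.

- At an idle step, the reward is zero and the hidden state is unchanged.
- At an active step, action 0 pays zero and redraws the hidden state from the initial law.
- At an active step in hidden state $i$, action 1 pays one and redraws the hidden state with probability $\lambda_i/m$. Otherwise it pays zero and leaves the hidden state unchanged.

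The logger is uniform on $\{0,1\}$. The target takes action 1 at the first $m$ active steps and follows the logger at all other steps. Its one-step ratios are at most $2$, and $\rho\le2^m\le M$.

Let $G$ indicate that there are at least $m$ active steps and that the first $m$ of them pay zero. The number $Y$ of active steps has $\mathbb EY\le2m$. Moreover $\Pr(Y\ge m)\ge1/3$: either $Y=T$, or $\mathbb EY=2m$ and Chebyshev's inequality applies. By (8),
$$V(P)-V(P')=\Pr(Y\ge m)\,(\phi_m-\phi'_m)\ge c_K\,\epsilon .$$

The redraw times can be read from the data. Say that an active step has *age* $k$ if it takes action 1 and is the $k$-th active step since the last redraw or the start. Given the past, the reward at such a step is Bernoulli$(\nu_k)$ under $P$ and Bernoulli$(\nu'_k)$ under $P'$. All other conditional laws coincide.

Age $k$ requires action 1 at $k$ consecutive active steps. The expected number of steps of age $k$ under the logger is therefore at most $2m\,2^{-k}$. The chain rule and (9) give
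$$\mathrm{KL}(P^{\pi_b}\|P'^{\pi_b})\le c_K\,\epsilon^2m^{2-2\ell}=c_K\,\epsilon^2m^{-(4K-4)}.$$
Since $h^2\le\mathrm{KL}$, this pair also shows that the exponent in Theorem 1 is sharp.

As $\theta$ varies, $\epsilon$ ranges over an interval $(0,\epsilon_K]$. Choose $\epsilon^2$ to be a sufficiently small constant multiple of $\min\{1,m^{4K-4}/n\}$. The divergence between the two laws of the whole sample is then at most $1/2$. By Pinsker's inequality and Le Cam's two-point bound, every estimator has mean squared error at least $c_K\epsilon^2$ under $P$ or under $P'$. This is the first lower bound.

### E.3 Average reward

Take $\ell=2K-5$ and $m=\lfloor\Lambda/2\rfloor-1$, and make every step active. Each model has $K-2$ mixture states and two absorbing states, which pay $0$ and $1$ at every step.

From mixture state $i$, action 0 pays zero and leads to the absorbing state that pays zero. Action 1 pays one and leads to the other absorbing state with probability $\lambda_i/m$. Otherwise it pays zero and leaves the state unchanged.

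The logger is uniform on $\{0,1\}$. The target takes action 1 for $m$ steps, then action 0 once, and then follows the logger. Thus $\rho\le2^{m+1}\le M$.

Under the target, the mean reward at time $t$ is $1-\phi_{\min(t,m)}$ in $P$ and $1-\phi'_{\min(t,m)}$ in $P'$. Since $T\ge2m$, (8) shows that the two average rewards differ by at least $(\phi_m-\phi'_m)/2\ge c_K\epsilon$.

Under the logger, only the initial run of action 1 is informative. So (9) bounds the divergence by
$$c_K\,\epsilon^2m^{1-2\ell}=c_K\,\epsilon^2m^{-(4K-11)}.$$
The same two-point argument completes the proof of Theorem 3. ∎
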